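# Best Rollout or Best Average? Sharp Energy Savings of Monte Carlo Tree Search on Independent Fading Maps

Claude

*Autonomous unpublished manuscript*

***Abstract*—A robot that plans its path and data transmission by Monte Carlo tree search (MCTS) must turn each batch of simulations into one move. Cai and Mostofi choose the move with the best single rollout, in place of the customary move with the best average. We determine what this choice is worth. We study a shortest-path instance of their problem with $K$ covered steps, no sensing sites, and i.i.d. channels of bounded range. Each move follows an even number $N$ of iterations on a fresh tree. Fix $\eta>0$ and let $K\to\infty$. If $N\to\infty$ and $N\le K^{1/2-\eta}$, the fraction of energy saved over a channel-blind path is asymptotic to $2\sqrt{2\ln N}\,\lambda$ under the best-rollout rule and to $2\sqrt{2N/\pi}\,\lambda$ under the average rule. Here $\lambda$ is an explicit constant divided by $\sqrt K$. Thus $N$ iterations of the first rule are worth only $\pi\ln N$ iterations of the second. For powers of two $N$ between $K^{1+\eta}$ and $K^{2-\eta}$, the average rule saves a constant fraction of the energy, while the saving of the best-rollout rule tends to zero. For $N\le K^{2-\eta}$, following the best path found so far saves asymptotically twice as much as random search with the same number of simulations.**

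***Index Terms*—Average-case analysis, co-optimization of motion and communication, Monte Carlo tree search, robotics.**

## I. Introduction

A mobile robot that must deliver data to a remote station can save energy by passing through places where the channel is good. Cai and Mostofi [1] solve the resulting co-optimization problem by MCTS with the upper confidence bound (UCB) policy of [2]. Their tree branches on motion only, and the transmission rates are optimized when a complete path is scored.

Their algorithm departs from standard MCTS in how it commits to a move. Since the score of a path is deterministic, it moves to the child with the largest reward seen, rather than the largest average. They show that the maximum has no more bias than the average, and that a wrong move has probability $O(1/\ln N)$ for sufficiently large $N$ [1, Ths. 3 and 6]. These statements let $N$ grow on a fixed instance. They do not say which rule saves more energy on a long trip with a feasible budget.

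Maximum and average backups have been compared in experiments and through their estimation properties [3]–[5]. Worst-case lower bounds for the UCB policy appear in [6], [7], and its decisions on synthetic game trees are studied in [8]. Averaging underlies the rollout algorithm [9]. Storing the best sequence is due to Cazenave [10], who also evaluated it on two toy problems. Recent studies compare committing a best branch with averaging on logged rollouts [11], and compare a staged search with best-of-$N$ sampling in a Gaussian model [12]. Robot motion in random reward fields is analyzed in [13], with sensing range and agility as the limited resources. To our knowledge, none of these works gives the leading-order performance of MCTS decision rules over a whole trip.

In this article, we obtain it for an instance with $K$ covered steps, an i.i.d. channel map of bounded range, no sensing sites, and no spare travel time. Each move uses a fresh tree and an even budget $N$. Our main contributions are as follows.

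1) For $N\to\infty$ with $N\le K^{1/2-\eta}$, we find the savings of both rules, including their constants (Theorem 1). The best-rollout rule needs exponentially more iterations for the same saving. For $N\approx K^\beta$ with $0<\beta<1/3$, it also loses to random search with the same number of simulations.

2) For $N\le K^{2-\eta}$, we show that storing the best path gives asymptotically twice the saving of random search (Theorem 2).

3) For powers of two $N\in[K^{1+\eta},K^{2-\eta}]$, we show that averaging saves a constant fraction of the energy, whereas the best-rollout saving vanishes (Theorem 3).

The main difficulty is that all rollouts share one map. A rollout is Gaussian only to accuracy about $K^{-1/4}$, while each decision is tilted by an amount of order $K^{-1/2}$. We therefore prove a local limit theorem for the *difference* between two moves. It uses the directed-polymer expansion of [14], here at complex temperature. We combine it with a likelihood-ratio expansion in the style of Le Cam [15].

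Sections II and III describe the algorithm and the instance. Section IV analyzes rollouts and search trees, and Section V proves the main results. Section VI compares the rules, and Section VII concludes.

## II. Preliminaries

### A. Energy Model

Transmitting from cell $v$ for one time unit at rate $r\in[0,r_{\max}]$ costs $e^{x_v}(2^r-1)$. The planner knows the *channel map* $(x_v)$, which in [1] comes from a channel predictor. Motion energy is proportional to distance.

Let $\mathcal E(P)$ be the total energy of path $P$ with optimal rates. Let $P_0$ be a feasible baseline path chosen independently of the map. As in [1], the reward is the *saving*

$$w(P)=W(P)/\mathcal E(P_0),\qquad W(P)=(\mathcal E(P_0)-\mathcal E(P))_+ .$$

### B. Monte Carlo Tree Search

A state is a partial path. Before each move, the robot runs a *batch* of $N$ iterations on a fresh tree rooted at its current state. Throughout, $N$ is even.

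An iteration descends from the root. At node $s$ it takes an unvisited child if there is one. Otherwise it takes the child $s'$ maximizing

$$\bar w_{s'}+\sqrt{2\ln n_s/n_{s'}},$$

where $\bar w$ denotes average reward and $n$ denotes visit count. The first unvisited node reached is the *launch node*. It is added to the tree, and the path is completed by uniformly random feasible moves. The reward is then recorded along the descent. All ties are broken by fair coins.

We compare three rules for making the move.

- The **max rule** takes the child with the largest single reward. This is [1, eq. (12)].
- The **mean rule** takes the child with the largest average reward.
- The **memory rule** follows the lowest-energy complete path simulated so far, in any batch.

### C. Notation

Limits are taken as $K\to\infty$. We fix $\eta\in(0,1/2)$ and write $L=\ln K$. Positive constants $c,C$ may change from line to line. The symbols $o_P$ and $O_P$ refer to both the map and the search.

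We discard events whose total probability tends to zero. The notation $A\prec B$, or $A=O_\prec(B)$, means that $|A|\le K^\delta B$ outside these events, where $\delta>0$ can be fixed arbitrarily small.

## III. Problem Formulation

Consider [1, problem (21)] on a unit grid with eight neighbors and unit speed. The robot travels from $(0,0)$ to $(2K,K)$ within time $(1+\sqrt2)K$. Every feasible path then has $K$ steps $(1,0)$ and $K$ steps $(1,1)$, and the same motion energy, which we write as $\kappa K$.

Columns $1,\dots,K$ are covered by the station. Elsewhere the channel is too poor to be used. Only the first $K$ moves matter, and both moves are feasible in each of them. A rollout is therefore a fair random walk. The robot must send $\rho K$ units of data, where $0<\rho<r_{\max}$.

**Assumption 1:** In the covered columns, the $x_v$ are i.i.d. with a fixed bounded density. It is supported in an interval of length less than $\min(\rho,r_{\max}-\rho)\ln2$.

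Let $\bar x$ be the average of $x_v$ over the covered cells of $P$. The water-filling rates $r_v=\rho+(\bar x-x_v)/\ln 2$ lie in $(0,r_{\max})$ and are thus optimal. Hence

$$\mathcal E(P)=\kappa K+K2^\rho e^{\bar x}-\sum_{v\in P}e^{x_v},\qquad c\le\frac{\partial\mathcal E}{\partial x_v}\le C .\tag{1}$$

With $\mu=\mathbb Ex$, define

$$e_0=\kappa+2^\rho e^\mu-\mathbb Ee^x,\qquad \sigma^2=\operatorname{Var}(e^x-2^\rho e^\mu x),\qquad \lambda=\frac{\sigma}{e_0\sqrt K}.$$

Let $Y_v\in\mathbb R^2$ be an affine image of $(x_v,e^{x_v})$ with mean zero and identity covariance. Choose its first coordinate $Y_v^{(1)}$ to be the standardized version of $e^{x_v}-2^\rho e^\mu x_v$. By (1), the energy is a function of $S=\sum_{v\in P}Y_v$:

$$\mathcal E(S)=Ke_0-\sigma S^{(1)}+R(S).\tag{2}$$

Here $R(0)=0$, $\nabla R(0)=0$, and $\nabla^2R=O(1/K)$ for $|S|=O(K)$. Moreover, $\mathcal E$ is linear with nonzero slope in one fixed direction, because (1) is linear in $\sum e^{x_v}$. Finally, $\mathcal E(P_0)=Ke_0+O_P(\sqrt K)$, and all path energies lie in $[cK,CK]$.

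Assumption 1 is in force below. Our goal is to find the saving $w$ of the path that the robot actually takes.

## IV. Rollouts and Search Trees on a Typical Map

### A. Distribution of a Rollout

Fix a cell $z$ followed by at least $k\ge K^{1/5}$ covered columns. In this section, $S$ is the sum of $Y_v$ over the next $k$ cells of a fair walk from $z$.

A *node* $u$ prescribes the first $j\le4L$ steps of this walk, and we write $u=z$ when $j=0$. The symbols $\mathbb P_u$, $\mathbb E_u$, and $\operatorname{Var}_u$ refer to the walk, with the map held fixed. Put $q_u=\mathbb E_uS-\mathbb E_zS$.

Let $f_u$ be the density under $\mathbb P_u$ of

$$y=S/\sqrt k+K^{-20}G,$$

where $G$ is an independent standard normal vector. Let $\varphi$ be the standard normal density on $\mathbb R^2$. Let $\mathcal B=\{|y|\le C_0\sqrt L\}$ for a large constant $C_0$.

**Lemma 1:** With probability tending to one, the map has the following properties for all $z,k,u$.

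1) For every $m\ge1$, the sum over the first $m$ cells of a fair walk from any cell has norm at most $C\sqrt{mL}$, except with probability $K^{-100}$. Also $\mathbb P_u(y\notin\mathcal B)\le K^{-90}$.

2) We have $\mathbb E_zS\prec k^{1/4}$ and $q_u\prec1$. On $\mathcal B$,
$$\frac{f_z}{\varphi}=1+O_\prec(k^{-1/4}),\qquad\frac{f_u-f_z}{\varphi}=\frac{q_u\cdot y}{\sqrt k}+O_\prec(k^{-3/4}).$$

3) For either coordinate of $S$, we have $\operatorname{Var}_z=k+O_\prec(k^{1/2})$ and $\operatorname{Var}_u-\operatorname{Var}_z\prec k^{1/4}$.

*Proof:* There are polynomially many triples $(z,k,u)$. For property 1, apply Hoeffding's inequality to the map along each fixed path. Then apply Markov's inequality and a union bound.

*Transform estimates.* For $\zeta\in\mathbb C^2$ with $|\zeta|\le k^{-1/4}/L$, set

$$M(\zeta)=\mathbb Ee^{\zeta\cdot Y},\qquad \xi_v=\frac{e^{\zeta\cdot Y_v}}{M(\zeta)}-1,\qquad H_u(\zeta)=\frac{\mathbb E_ue^{\zeta\cdot S}}{M(\zeta)^k}=\mathbb E_u\prod_v(1+\xi_v).$$

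The $\xi_v$ are independent and centered, and $\xi_v=\zeta\cdot Y_v+O(|\zeta|^2)$.

First let $j\le1$, and let $\omega_u(v)$ be the probability of visiting $v$. Expanding the product according to its first factor $\xi_v$ gives

$$H_u=1+\sum_v\omega_u(v)\,\xi_vH_v,\tag{3}$$

where $H_v$ is the corresponding mean product over the cells after $v$. When ordered by decreasing column, the summands are martingale differences.

Write $\|\cdot\|_p$ for the $L^p$ norm over the map, with $p\ge2$ fixed. Burkholder's inequality [16] and Minkowski's inequality give $\|\sum\Delta_v\|_p^2\le C_p\sum\|\Delta_v\|_p^2$ for martingale differences $\Delta_v$. For binomial probabilities,

$$\sum_v\omega_u(v)^2\le C\sum_{s\le k}s^{-1/2}\le C\sqrt k,\qquad \sum_v(\omega_u-\omega_z)(v)^2\le C\sum_{s\ge1}s^{-3/2}\le C.$$

Backward induction in (3) gives $\|H_v\|_p\le2$ for large $K$. Consequently,

$$\|H_z-1\|_p\le C_p|\zeta|k^{1/4},\tag{4}$$

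and the same bound holds for every $H_v$. Likewise, $\|\mathbb E_zS\|_p\le C_pk^{1/4}$ and $\|q_u\|_p\le C_p$. Next,

$$H_u-H_z-\zeta\cdot q_u=\sum_v(\omega_u-\omega_z)(v)\,(\xi_vH_v-\zeta\cdot Y_v).$$

This is again a martingale sum, and its norm is at most $C_p|\zeta|^2k^{1/4}$. For $j\le4L$, we telescope over the prescribed steps, whose factors multiply to $1+O(L|\zeta|)$. This gives $\|q_u\|_p\le C_pL$ and

$$\|H_u-H_z-\zeta\cdot q_u\|_p\le C_pL^2|\zeta|^2k^{1/4}.\tag{5}$$

Since $p$ is arbitrary, Markov's inequality turns these norm bounds into $\prec$ bounds.

Along either coordinate, $\operatorname{Var}_u=k+H_u''(0)-H_u'(0)^2$. Cauchy's formula on $|\zeta|=k^{-1/4}/L$, applied to (4) and (5), proves property 3.

*Inversion.* For $y\in\mathcal B$, put $\vartheta=y+is$ and $\zeta=\vartheta/\sqrt k$. Then

$$f_u(y)=\frac1{(2\pi)^2}\int_{\mathbb R^2}e^{-\vartheta\cdot y}\,\mathbb E_u[e^{\zeta\cdot S}]\,e^{K^{-40}\vartheta\cdot\vartheta/2}\,ds.$$

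Taylor expansion of $k\ln M(\zeta)$ shows that the range $|s|\le L$ contributes

$$\frac{\varphi(y)}{2\pi}\int_{|s|\le L}e^{-|s|^2/2}\bigl(1+O(L^3/\sqrt k)\bigr)H_u(\zeta)\,ds.$$

The error factor does not depend on $u$. Substituting (4) and (5) gives the two expansions in property 2.

It remains to bound the range $|s|>L$. The sum of two independent copies of $Y$ has a density, so the characteristic function of $Y$ at $t$ has modulus at most $1-c\min(|t|^2,1)$. The law tilted by $\operatorname{Re}\zeta$ dominates half of the original law. It therefore satisfies the same bound with a smaller $c$.

Now compute the second moment of $|\mathbb E_ue^{\zeta\cdot S}|$ over the map, using two independent walks. A column in which they meet contributes $M(2\operatorname{Re}\zeta)\le e^{CL/k}$. Any other column contributes

$$|M(\zeta)|^2\le e^{CL/k}\bigl(1-c\min(|s|^2/k,1)\bigr).$$

The walks meet in more than $k/2$ columns with probability at most $e^{-ck}$. This follows from a Chernoff bound, because the time between meetings has infinite mean. The second moment is thus at most $e^{-cL^2}$.

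Integration and division by $\varphi(y)$ cost only a power of $K$, so this range is negligible. Finally, the functions involved are $K^C$-Lipschitz on $\mathcal B$. A polynomial net makes the estimates uniform in $y$. ∎

From now on, we work on the event of Lemma 1.

**Corollary 1:** For every unit vector $\theta$, there is a standard normal variable $G_\theta$, a function of $y$, such that $\theta\cdot S=\sqrt k\,G_\theta+O_\prec(k^{1/4})$ except with $\mathbb P_u$-probability $K^{-20}$.

*Proof:* Let $F$ be the distribution function of $\theta\cdot y$, and let $\Phi$ be the normal one. Take $G_\theta=\Phi^{-1}(F(\theta\cdot y))$. On $[-8\sqrt L,8\sqrt L]$, both tails of $F$ equal those of $\Phi$ up to a factor $1+O_\prec(k^{-1/4})$. Hence $G_\theta-\theta\cdot y\prec k^{-1/4}$ on this interval. Its complement has probability $O(K^{-32})$. ∎

This already settles the simplest competitor.

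**Proposition 1:** If $M\to\infty$ and $M\le K^3$, the best of $M$ independent random paths has saving $(1+o_P(1))\sqrt{2\ln M}\,\lambda$.

*Proof:* Apply Corollary 1 with $k=K$ and $\theta=(1,0)$. The maximum of $M$ standard normals is $(1+o_P(1))\sqrt{2\ln M}$, and $R(S)\prec1$ in (2). ∎

### B. Shape of the Tree

For a state $u$, let $\Gamma(u)$ be the mean of $W$ over its random completions. Consider a batch rooted at $z$ with $k\ge K^{1/5}$ steps left. As a function of $y$, the reward $W$ varies by $O(\sqrt{kL})$ on $\mathcal B$. Lemma 1 therefore gives

$$\Gamma(u)-\Gamma(z)\prec1\tag{6}$$

for all nodes of depth at most $4L$.

**Lemma 2:** Let $N\le K^{2-\eta}$ and $\gamma=K^{-\eta/3}$. With probability at least $1-K^{-10}$, the tree of such a batch has depth at most $4L$, and the counts of any two siblings always satisfy $n'\le(1+\gamma)n+1$.

*Proof:* Stop the search if its depth exceeds $4L$. Until then, (6) and Azuma's inequality show that every average of $W$ over $n$ visits is $\Gamma(z)+O_\prec(1+\sqrt{K/n})$.

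If a child with count $n'$ is selected over a sibling with count $n<n'$, the UCB policy requires

$$K(n^{-1/2}-n'^{-1/2})\prec1+\sqrt{K/n}.\tag{7}$$

Thus $1-\sqrt{n/n'}\prec K^{-\eta/2}$, which proves the bound on the counts. Below the root, each child then has at most $0.51$ times its parent's count. The depth stays below $3L+1$, so the search is never stopped. ∎

## V. Theoretical Analysis

### A. One Decision

Let $N\le K^{1/2-\eta}$. Consider a state with accumulated sum $S_{\rm pre}$ and $k\ge k_*:=K^{(1-\eta)/2}$ steps left. Denote its children by $u_\pm$, and put $d=q_{u_+}=-q_{u_-}$. Let $\varepsilon=\pm1$ be the move chosen by the max rule or the mean rule.

Let $g$ be $f_z$ conditioned on $\mathcal B$, and write $\bar y=y-\mathbb E_gy$. Draw $N$ independent samples $y_i$ from $g$. Give half of them the label $s_i=+1$ and the rest $s_i=-1$. Score sample $i$ by $W(S_{\rm pre}+\sqrt k\,y_i)$, and let $\varepsilon^*$ be the label that the rule selects. Define

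$$\chi=\mathbb E\Bigl[\varepsilon^*\sum_is_i\bar y_i\Bigr]\in\mathbb R^2.$$

The next result says that this vector governs the real decision.

**Lemma 3:** Given the map and the state,

$$\mathbb E\varepsilon=\frac{d\cdot\chi}{\sqrt k}+O_\prec\bigl(N/k+\sqrt N\,k^{-3/4}\bigr).$$

In particular, $\mathbb E\varepsilon\prec\sqrt{N/k}$.

*Proof:* We compare the real search with two others. In the *smoothed* search, an iteration launched at $u_i$ draws $y_i$ from $g_{u_i}$, which is $f_{u_i}$ conditioned on $\mathcal B$. It scores this sample as above. Beyond depth $4L$, we set $g_u=g$ and $q_u=0$. In the *null* search, every $y_i$ is drawn from $g$.

The likelihood ratio of the smoothed search to the null search is $\Lambda_N$, where $\Lambda_i=\prod_{j\le i}(1+r_j)$. By Lemma 1,

$$r_i=\frac{g_{u_i}(y_i)}{g(y_i)}-1=\frac{q_{u_i}\cdot\bar y_i}{\sqrt k}+r_i',\qquad r_i\prec k^{-1/2},\quad r_i'\prec k^{-3/4}.$$

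Under the null law, both $(r_i)$ and $(r_i')$ are martingale differences. Hence $\mathbb E\Lambda_i^2\le2$, and

$$\Lambda_N-1-k^{-1/2}\sum_iq_{u_i}\cdot\bar y_i=\sum_i(\Lambda_{i-1}-1)r_i+\sum_ir_i'\tag{8}$$

has $L^2$ norm $O_\prec(N/k+\sqrt Nk^{-3/4})$.

Call a run *regular* if the following conditions hold.

- At each node of depth at most $4L$, the average of $W$ after $n$ visits is within $O_\prec(\sqrt{K/n})$ of its null mean.
- No simulated energy is within $K^{-10}$ of $\mathcal E(P_0)$.
- Each positive reward differs from all earlier rewards by more than $K^{-10}$. After it is recorded, the reward sums of the two children of every proper ancestor of its launch node differ by more than $K^{-10}$.

Under the null law, the rewards reaching any node are i.i.d., so the first condition follows from Hoeffding's inequality. A simulated energy has bounded density, since $g\le2\varphi$ and $\mathcal E$ is linear in one direction. The other two conditions exclude $O(N)$ intervals of length $2K^{-10}$ per iteration. A null run is therefore irregular with probability $O(K^{-9})$. By Cauchy–Schwarz, a smoothed run is irregular with probability $O(K^{-4})$.

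In a regular run, the less visited of two siblings is always selected. Indeed, in units of $W$, its bonus advantage is at least $cKn^{-3/2}\ge cK^\eta\sqrt{K/n}$. So the depth is at most $\log_2N+1$, and each child of the root receives $N/2$ visits.

Couple the real and smoothed searches through the same walks and coins. Except with probability $O(K^{-80})$, corresponding energies differ by at most $K^{-19}$. In a regular run, every comparison either has a margin larger than this error can overturn, or is a tie between zero rewards in both searches. The two searches then make the same move.

It remains to multiply (8) by $\varepsilon$ and take the null expectation. By symmetry, $\varepsilon$ has null mean zero. The null law is also invariant under the tree automorphisms that fix $u_+$ and $u_-$. These preserve $\varepsilon$ and the $y_i$.

The average of $q_u$ over any level of depth at most $4L$ below $u_\pm$ is $\pm d$. We may therefore replace $q_{u_i}$ by $s_id$, where $s_i$ is the side visited. The samples sent to the two sides form two independent i.i.d. lists, and a regular run uses $N/2$ entries of each. This gives $d\cdot\chi$, up to a negligible error.

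The last claim follows from $|\chi|\le C\sqrt N$. ∎

We next evaluate $\chi$. Put

$$\nu=\begin{cases}\sqrt{2\ln N}&\text{for the max rule},\\ \sqrt{2N/\pi}&\text{for the mean rule},\end{cases}\qquad \ell=\frac{\mathcal E(S_{\rm pre})-\mathcal E(P_0)}{\sigma\sqrt k}.$$

For the max rule, let $\alpha(\ell)=1$. For the mean rule, let $\alpha(\ell)$ be the correlation of $G$ and $(G-\ell)_+$, with $G$ standard normal. In both cases $\alpha$ is positive and continuous, and it tends to $1$ as $\ell\to-\infty$.

**Lemma 4:** We always have $|\chi|\le C\nu$. If $N\to\infty$, then $\chi/\nu=(\alpha(\ell),0)+o(1)$, uniformly over states with $|S_{\rm pre}|\le K^{4/5}$ and $\ell$ bounded above.

*Proof:* For these states, (2) gives $W=\sigma\sqrt k\,(y^{(1)}-\ell+o(1))_+$ on $\mathcal B$. Also $g=(1+o(1))\varphi$ there.

For the max rule, let $I$ be the index of the best sample, chosen uniformly among ties. Then $\varepsilon^*=s_I$ in law. Let $p(y_i)=\mathbb P(I=i\mid y_i)$. When $I\ne i$, the index $I$ is uniform on the other samples. Thus

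$$\mathbb E[s_is_I\mid y_i]=\frac{Np(y_i)-1}{N-1},\qquad\text{and so}\qquad\chi=\frac N{N-1}\,\mathbb E\bar y_I.\tag{9}$$

Gaussian tail bounds give $\mathbb E\max_i|y_i|^2\le C\nu^2$, which proves the first claim. They also show that $\max_i|y_i|/\nu$ and $\max_iy_i^{(1)}/\nu$ both tend to $1$ in probability. Therefore $y_I/\nu\to(1,0)$, in probability and in mean.

For the mean rule, $\varepsilon^*=\operatorname{sign}\sum_is_iW_i$, and the first claim follows from Cauchy–Schwarz. Pass to a subsequence on which $\ell$ converges in $[-\infty,\infty)$. Pair samples with opposite labels, and apply the central limit theorem to the differences of $(W_i/(\sigma\sqrt k),y_i)$. For centered jointly normal $A$ and $B$,

$$\mathbb E[\operatorname{sign}(A)B]=\sqrt{2/\pi}\,\operatorname{Cov}(A,B)/\sqrt{\operatorname{Var}A}.$$

Bounded second moments justify convergence of the expectations, and the second claim follows. ∎

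### B. The Whole Trip

We can now add up the decisions.

**Theorem 1:** Let $N$ be even, with $N\to\infty$ and $N\le K^{1/2-\eta}$. Then

$$w_{\max}=(2+o_P(1))\sqrt{2\ln N}\,\lambda,\qquad w_{\rm mean}=(2+o_P(1))\sqrt{2N/\pi}\,\lambda.$$

*Proof:* The last $k_*$ steps change the path sum by $o(\sqrt K)$, so we consider the earlier ones. After $t$ moves, let $Q_t$ be the mean of the full path sum under random completion. Then

$$Q_{t+1}-Q_t=\varepsilon_td_t,\qquad Q_t-S_{\rm pre}\prec K^{1/4},\qquad d_t\prec1.\tag{10}$$

Lemma 3 and Azuma's inequality give $Q_t\prec\sqrt{NK}$. Hence $|S_{\rm pre}|\le K^{4/5}$ throughout, and the remainder in (2) is $O_\prec(N)=o(\sqrt K)$.

*Size of $d_t$.* Fix a coordinate $j$. Let $V_t$ be the variance of that coordinate of the remaining sum, and let $V_t^\pm$ be its values at the two children. The law of total variance gives

$$V_t-V_{t+1}=(d_t^{(j)})^2-\varepsilon_t(V_t^+-V_t^-)/2.$$

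Sum this over $m\le k/2$ consecutive steps, starting with $k$ steps left. Property 3 of Lemma 1, Lemma 3, and Azuma's inequality yield

$$\sum(d_t^{(j)})^2=m+O_\prec\bigl(k^{1/2}+\sqrt m\,k^{1/4}+m\sqrt N\,k^{-1/4}\bigr).\tag{11}$$

Fix a small $\delta>0$, and divide the first $(1-\delta)K$ steps into windows of length $m=\lceil K^{3/5}\rceil$. In each full window, the sum in (11) is $(1+o(1))m$. Applying (11) on dyadic ranges of $k$ also gives

$$\sum_t|d_t|^2=O(K),\qquad\sum_{k_*\le K-t\le\delta K}\frac{|d_t|^2}{\sqrt{K-t}}\le C\sqrt{\delta K}+o(\sqrt K).\tag{12}$$

*Drift.* Put

$$D_t=\sum_{s<t}\frac{d_s^{(1)}(d_s\cdot\chi_s)}{\sqrt{K-s}}.$$

The errors in Lemma 3 sum to $O_\prec(N+\sqrt NK^{1/4})=o(\sqrt K)$. By (12) and Doob's inequality, the martingale part of $Q_t^{(1)}$ is $O_P(\sqrt K)$ uniformly in $t$. Thus, uniformly,

$$Q_t^{(1)}=D_t+O_P(\sqrt K),\qquad\ell_t\sqrt{K-t}=-D_t+O_P(\sqrt K).\tag{13}$$

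Restrict to the event that the last error is at most $b\sqrt K$. Its probability is arbitrarily close to one for a large constant $b$.

Within one window, $D_t$ changes by $O_\prec(m\sqrt{N/K})=o(\sqrt K)$. If $D_t\ge0$ at the start of a window, then $\ell\le(b+1)/\sqrt\delta$ throughout it. By Lemma 4 and (11), the window then adds at least $c'\nu m/\sqrt K$ to $D_t$, where $c'=c'(b,\delta)>0$. Induction gives

$$D_t\ge c'\nu t/\sqrt K-o(\sqrt K)\qquad\text{for }t\le(1-\delta)K.$$

Since $\nu\to\infty$, (13) now shows that $\ell_t\to-\infty$ uniformly for $\delta K\le t\le(1-\delta)K$. On this range $\chi_t/\nu\to(1,0)$, so its contribution to the drift is

$$(1+o(1))\,\nu\sum_{\delta K\le k\le(1-\delta)K}k^{-1/2}=(2+O(\sqrt\delta)+o(1))\,\nu\sqrt K.$$

By (11), (12), and $|\chi|\le C\nu$, the other steps contribute $O(\sqrt\delta\,\nu\sqrt K)$. Letting $\delta\to0$ gives $S^{(1)}=(2+o_P(1))\nu\sqrt K$ for the final path. The theorem follows from (2). ∎

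The max rule therefore saves about twice as much as the best of $N$ random paths, although it runs $NK$ simulations.

### C. Remembering the Best Path

The max rule discards all but the first step of its best rollout. The next theorem shows how much is recovered by keeping the rest.

**Theorem 2:** For even $N\le K^{2-\eta}$, the memory rule has saving

$$w_{\rm mem}=(2+o_P(1))\sqrt{2\ln(NK)}\,\lambda.$$

*Proof:* Let $h=L^{-20}$, $k_0=K$, and $k_j=\lfloor(1-h)k_{j-1}\rfloor$. Stop at the first $J$ with $k_J\le\sqrt K$, and set $k_{J+1}=0$. Then $J=O(L^{21})$. Put $t_j=K-k_j$. *Block* $j$ consists of the $b_j=k_{j-1}-k_j$ columns in $(t_{j-1},t_j]$.

For $j\le J$, *generation* $j$ consists of the simulations run at times $t\in(t_{j-1}-4L,t_j-4L]$. By Lemma 2, each of them is a fair walk after column $t_j$.

Apply Corollary 1 successively to all later blocks of each simulation $i$. If Lemma 2 fails, use fresh normals instead. Each resulting variable $G_{i,j'}$ is standard normal given the past, so they are all independent. For a simulation of generation at most $j$, define its *score*

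$$U_{i,j}=k_j^{-1/2}\sum_{j'>j}\sqrt{b_{j'}}\,G_{i,j'}.$$

Its actual sum of $Y^{(1)}$ after column $t_j$ is $\sqrt{k_j}\,U_{i,j}+O_\prec(k_j^{1/4})$.

*An ideal process.* Maintain a leader. During generation $j$, replace it whenever a new simulation has a larger score $U_{\cdot,j}$. Let $X_j$ be the leader's score at the end of generation $j$. Let $X_j'$ be the same simulation's score with index $j+1$.

The scores of each simulation form a Gaussian Markov chain. Hence, with $h_j=b_{j+1}/k_j$,

$$X_j'=\sqrt{1-h_j}\,X_j+\sqrt{h_j}\,G_j',\tag{14}$$

where $G_j'$ is standard normal and independent of all scores with index at most $j$.

We have $\mathbb E|X_j|\le C\sqrt L$ and $\sum h_j=O(L)$. By telescoping (14), the expected sum of all score increases caused by replacements is $O(L^{3/2})$.

With probability tending to one, all scores are $O(\sqrt L)$. For $x$ in that range and $G$ standard normal,

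$$\mathbb P(G>x)\le C\sqrt L\,\mathbb E(G-x)_+,\qquad\mathbb P(|G-x|\le L^{-9})\le CL^{-8}\,\mathbb E(G-x)_+.$$

So, with probability tending to one, there are at most $L^3$ replacements, and no comparison has a margin below $L^{-9}$.

*Agreement with the real process.* Argue by induction over the simulations. A new simulation in generation $j$ and the stored path share the robot's current prefix. By Lemma 1, their sums from there to column $t_j$ are $O(\sqrt{hk_jL})=o(L^{-9}\sqrt{k_j})$.

Both paths consist of $O(L^3)$ pieces of simulated paths, so their full sums are $O_\prec(\sqrt K)$. Their remainders in (2) are thus $O_\prec(1)$. The energy comparison therefore agrees with the score comparison, and the stored path is the leader.

*The final path.* Suppose that no replacement occurs in generations $j+1$ and $j+2$. Then the robot follows one leader through block $j+1$. Up to $O_\prec(K^{1/4})$, its sum there is

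$$\sqrt{k_j}X_j-\sqrt{k_{j+1}}X_j'=\frac{b_{j+1}}{\sqrt{k_j}}X_j-\sqrt{b_{j+1}(1-h_j)}\,G_j'.\tag{15}$$

The other blocks up to $J$ contain $O(L^3)$ pieces of simulated paths. Their actual sums, and their values of (15), total $O(L^3\sqrt{hKL})=o(\sqrt K)$. Block $J+1$ contributes $O(\sqrt K)$. The $G_j'$ terms sum to $O_P(\sqrt K)$.

Each $X_j$ is at most the largest of $NKJ$ standard normals. When $k_j\ge K/L$, it is at least the largest of $NK/L^{22}$ independent ones. Thus $X_j=(1+o_P(1))\sqrt{2\ln(NK)}$ simultaneously for these $j$. The remaining $j$ contribute $O(\sqrt L\sqrt{K/L})=O(\sqrt K)$.

Since $\sum_jb_{j+1}/\sqrt{k_j}=(2+o(1))\sqrt K$, the result follows from (2). ∎

### D. Larger Budgets

All savings obtained so far tend to zero. With a larger budget, the mean rule separates from the other two by a constant fraction of the total energy.

**Theorem 3:** The following hold with probability tending to one.

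1) For even $N\le K^{2-\eta}$, we have $w_{\max}\le K^{-c}$, where $c>0$ depends on $\eta$.

2) If $N$ is a power of two with $K^{1+\eta}\le N\le K^{2-\eta}$, then $w_{\rm mean}\ge c_*$. Here $c_*>0$ depends only on $\kappa$, $\rho$, and the channel distribution.

*Proof:* The last $\sqrt K$ moves affect the energy by $O(\sqrt K)$, so let $k\ge\sqrt K$.

*Part 1.* Linearize (2) at $S_{\rm pre}$, and apply Corollary 1 in the direction of $-\nabla\mathcal E$. The rewards of a batch take the form

$$W_i=A\sqrt k\,\bigl(G_i-\ell'+O_\prec(k^{-1/4})\bigr)_+,$$

where $A>0$ and $\ell'$ depend only on the map and the state. The $G_i$ sent to the two children form independent i.i.d. normal lists, which we extend with fresh normals.

Because $N$ is even, Lemma 2 shows that each child receives between $n_-=N/2-\lfloor\gamma N\rfloor$ and $n_+=N/2+\lfloor\gamma N\rfloor$ visits. Consider the largest of the first $n_+$ entries of both lists. With probability $1-O(\gamma)$, it is among the first $n_-$ entries of its own list.

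The normal hazard rate is $O(\sqrt L)$ on the relevant range. Hence, except with probability $O_\prec(k^{-1/4})$, this entry is separated from both the runner-up and $\ell'$ by more than the coupling error.

On these events, the robot chooses the side of this entry if it exceeds $\ell'$, and tosses a coin otherwise. That prescription is symmetric, so $\mathbb E\varepsilon\prec\gamma+K^{-1/8}$. By (10) and Azuma's inequality, the final sum is $O(K^{1-c})$. Now apply (2).

*Part 2.* We first show that the averages are accurate. For a non-root node, let $m$ be its count plus one. The values $m_\pm$ of its children add up to $m$ and differ by at most $\gamma m+1$. At depth $j$, therefore,

$$m=2^{-j}N(1+O(\gamma L))+O(1).$$

Choose $j$ with $m_0=2^{-j}N\in[\gamma^{-1/2},2\gamma^{-1/2})$. At this depth, $m=m_0+O(1)$. Below it, sibling counts differ by at most one. Each subtree rooted there thus contains, or is contained in, the complete binary tree with $m_0-1$ nodes.

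It follows that the tree below each child of the root differs from a complete binary tree in an $O(\sqrt\gamma)$ fraction of its nodes. Every node launches exactly one rollout, and $\Gamma$ averages over a complete level to its value at the child. By (6) and Azuma's inequality, the child's average reward equals its $\Gamma$ value up to $O_\prec(\sqrt\gamma+\sqrt{K/N})$.

Let $s_t$ be the state chosen at step $t$, and $s_t'$ its sibling. We conclude that

$$\Gamma(s_t)-\Gamma(s_{t-1})\ge\tfrac12|\Gamma(s_t)-\Gamma(s_t')|-O(K^{-c}).\tag{16}$$

Next we show that most of these differences are not small. Let $\psi(s)$ be the probability that a random completion of $s$ has $W>0$. For a small constant $a>0$, call step $t$ of a path *$p$-bad* if

$$\psi(s_t')\ge p\qquad\text{and}\qquad|\Gamma(s_t)-\Gamma(s_t')|<ap.$$

We claim that, with probability tending to one, the following holds for $p\in\{L^{-2},1/2\}$. For every path and every $t\ge L^2$, at most $t/10$ of the first $t$ steps are $p$-bad.

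To prove this, round $\mathcal E(P_0)$ up to a multiple of $1/K$. A bad step remains bad with $2a$ in place of $a$. There are $O(K^2)$ possible rounded values, so fix one, and fix a path.

Let $v_t$ be the last cell of $s_t'$. The variable $x_{v_t}$ affects neither $\Gamma(s_t)$ nor the badness of any later step. By (1), $\Gamma(s_t')$ decreases in $x_{v_t}$ with slope at least $c\psi(s_t')$ in magnitude. Given all other cells, step $t$ is thus bad with probability at most $Ca$.

Integrating these variables in increasing order of $t$, any given $r$ steps are all bad with probability at most $(Ca)^r$. The claim fails with probability at most

$$CK^2\sum_{t\ge L^2}4^t(Ca)^{t/10},$$

which tends to zero for small enough $a$.

It remains to bound $\psi$ from below. By Lemma 1, all but a $K^{-100}$ fraction of the completions of any state have energies in an interval of length $C\sqrt{KL}$. Either all these completions have $W>0$, or all have $W\le C\sqrt{KL}$. Hence

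$$\Gamma(s)\ge\sqrt K/L\ \Longrightarrow\ \psi(s)\ge L^{-2},\qquad\Gamma(s)\ge L\sqrt K\ \Longrightarrow\ \psi(s)\ge1/2.$$

By Corollary 1 and $\mathcal E(P_0)=Ke_0+O_P(\sqrt K)$, the initial value of $\Gamma$ is at least $2\sqrt K/L$ with probability tending to one. Siblings have $\Gamma$ values within $O_\prec(1)$ of each other.

Now use (16) and the claim with $p=L^{-2}$. By induction, $\Gamma$ never falls more than one below its initial value, and it gains at least $at/(3L^2)$ by each time $t\ge L^2$. From time $K/10$ on, it therefore exceeds $2L\sqrt K$.

The claim with $p=1/2$ then supplies at least $0.7K$ further steps, each gaining $a/4-o(1)$. The final value of $W$ is at least $aK/6-O(\sqrt K)$. Dividing by $\mathcal E(P_0)\le CK$ completes the proof. ∎

## VI. Comparison of the Decision Rules

Table I collects the results for $N\to\infty$ with $N\le K^{1/2-\eta}$. The first four methods each use $NK$ simulations for the covered steps. The last row follows from Theorem 3, since the optimum is at least as good as any path found.

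**TABLE I. Leading-order saving, in units of $\lambda$**

| Method | Saving |
|---|---|
| Random search | $\sqrt{2\ln(NK)}$ |
| Max rule | $2\sqrt{2\ln N}$ |
| Memory rule | $2\sqrt{2\ln(NK)}$ |
| Mean rule | $2\sqrt{2N/\pi}$ |
| Optimal path | order $\sqrt K$ |

**Corollary 2:** In this range, the max rule with budget $N$ has asymptotically the same saving as the mean rule with an even budget $(1+o(1))\pi\ln N$. If $N=K^{\beta+o(1)}$, the ratio of its saving to that of random search tends in probability to $2\sqrt{\beta/(1+\beta)}$. This limit is below one exactly when $\beta<1/3$.

*Proof:* Combine Theorem 1 and Proposition 1. ∎

The table also shows that the memory rule beats the mean rule when $N=o(\ln K)$, and loses to it when $N/\ln K\to\infty$.

*Remark 1:* The one-step coefficient differs substantially even at the budget $N=50$ used in [1]. For Gaussian samples and unclipped linear rewards, (9) gives $\chi^{(1)}\approx2.3$ for the max rule. The mean rule has $\chi^{(1)}=\sqrt{2N/\pi}$, which is about $5.6$ for $N=50$ and $2.5$ for $N=10$.

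*Remark 2:* These results are consistent with [1]. Its convergence theorems let $N\to\infty$ with the instance fixed, and its experiments include path loss, correlated shadowing, and spare travel time. The smaller bias of the maximum concerns the *optimal* value of a child. The budgets studied here are instead used best to detect a small shift between two nearly Gaussian reward distributions, and the sample mean is the efficient statistic for that task.

## VII. Conclusion

We determined the leading-order energy savings of three MCTS decision rules on a long shortest-path trip through an i.i.d. channel map of bounded range. For growing budgets up to $K^{1/2-\eta}$, committing to the best rollout is exponentially less efficient than committing to the best average. For power-of-two budgets between $K^{1+\eta}$ and $K^{2-\eta}$, only the mean rule among the three saves a constant fraction of the energy.

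Our analysis does not cover reuse of subtrees between moves, correlated maps, sensing sites, or budgets of order $K^2$ and above. These cases remain open.

## References

[1] H. Cai and Y. Mostofi, "Co-optimization of motion, communication, and sensing in real wireless channel environments via Monte Carlo tree search," *IEEE Trans. Control Netw. Syst.*, 2022, doi: 10.1109/TCNS.2022.3158746.

[2] L. Kocsis and C. Szepesvári, "Bandit based Monte-Carlo planning," in *Proc. Eur. Conf. Mach. Learn.*, 2006, pp. 282–293.

[3] R. Coulom, "Efficient selectivity and backup operators in Monte-Carlo tree search," in *Proc. Int. Conf. Comput. Games*, 2006.

[4] Z. Bnaya, A. Palombo, R. Puzis, and A. Felner, "Confidence backup updates for aggregating MDP state values in Monte-Carlo tree search," in *Proc. Symp. Combinatorial Search*, 2015.

[5] P. Khandelwal, E. Liebman, S. Niekum, and P. Stone, "On the analysis of complex backup strategies in Monte Carlo tree search," in *Proc. Int. Conf. Mach. Learn.*, 2016.

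[6] P.-A. Coquelin and R. Munos, "Bandit algorithms for tree search," in *Proc. Conf. Uncertainty Artif. Intell.*, 2007.

[7] L. Orseau and R. Munos, "Super-exponential regret for UCT, AlphaGo and variants," arXiv:2405.04407, 2024.

[8] R. Ramanujan, A. Sabharwal, and B. Selman, "Understanding sampling style adversarial search methods," in *Proc. Conf. Uncertainty Artif. Intell.*, 2010.

[9] D. P. Bertsekas and D. A. Castañón, "Rollout algorithms for stochastic scheduling problems," *J. Heuristics*, vol. 5, no. 1, pp. 89–108, 1999.

[10] T. Cazenave, "Nested Monte-Carlo search," in *Proc. Int. Joint Conf. Artif. Intell.*, 2009.

[11] S. Admoni, A. Hallak, Y. Ziser, and O. Amir, "Branch-and-commit for frozen RL agents: When and where to spend test-time compute," arXiv:2611.13003, 2026.

[12] M. Li, J. Qian, and W. Mou, "Predicting and improving test-time scaling laws via reward tail-guided search," arXiv:2602.01485, 2026.

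[13] F. Ma and S. Karaman, "On sensing, agility, and computation requirements for a data-gathering agile robotic vehicle," arXiv:1704.02075, 2017.

[14] T. Alberts, K. Khanin, and J. Quastel, "The intermediate disorder regime for directed polymers in dimension 1+1," *Ann. Probab.*, vol. 42, no. 3, pp. 1212–1256, 2014.

[15] L. Le Cam and G. L. Yang, *Asymptotics in Statistics: Some Basic Concepts*, 2nd ed. New York, NY, USA: Springer, 2000.

[16] D. L. Burkholder, "Distribution function inequalities for martingales," *Ann. Probab.*, vol. 1, no. 1, pp. 19–42, 1973.
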